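# Towards Trainable Deep GCNs on Large Graphs: The GNTK Has Critical Dimension Four

Claude

*Autonomous unpublished manuscript*

## Abstract

On a fixed finite connected graph, the Graph Neural Tangent Kernel (GNTK) of a deep graph convolutional network (GCN) degenerates exponentially in depth. Critical DropEdge was motivated by the idea that polynomially slow mixing removes this obstacle. We ask how slow mixing has to be. For wide ReLU GCNs with orthonormal node features, we determine the order of the best condition number attainable with $m$ labeled nodes, on every infinite vertex-transitive graph. If balls grow polynomially with degree $d$, the answer at depth $t$ is $m$ for $d\le3$, $m\log t$ for $d=4$, and $mt^{d/4-1}$ for $d\ge5$. It is exponential exactly on non-amenable graphs. Residual connections do not move the threshold, and on $\mathbb Z^4$ they do not even change the leading constant. For arbitrary graphs, we show that the GNTK avoids rank-one collapse whenever the entropy of the $l$-step random walk is at most $(2-\varepsilon)\log l$. The constant 2 is optimal. This criterion applies inside the largest component of a critical random graph.

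## 1 Introduction

GCNs are hard to train at large depth, and repeated neighborhood averaging is the usual explanation. Oono & Suzuki (2020) proved an exponential loss of expressivity. Huang et al. (2022) studied optimization instead, and showed that the normalized GNTK of a finite connected graph approaches a constant matrix exponentially fast. They proposed Critical DropEdge, which thins the graph towards a critical random graph, where information spreads at a polynomial rate. They left the GNTK of the thinned graph for future work.

These theorems let the depth grow on a fixed graph. On a large sparse graph, however, a very deep network may still see only a small part of the input. This regime raises two questions:

- *Is polynomially slow mixing enough to keep a deep GCN trainable, or must the polynomial be slow enough?*
- *Is a connected component of a critical random graph slow enough?*

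The polynomial must indeed be slow enough, and the largest critical component passes the test. Our contributions are as follows.

- We determine the order of the GNTK condition number on all infinite vertex-transitive graphs. It stays bounded in depth if and only if volume growth is at most cubic.
- We find the exact asymptotics on $\mathbb Z^4$. They are independent of the number of transformations per aggregation and of both kinds of residual connection considered by Huang et al.
- We prove an entropy criterion that prevents collapse without any symmetry assumption. It covers all large connected subgraphs of $\mathbb Z^3$ and the largest component of the critical Erdős–Rényi graph.

## 2 Background and Preliminaries

### 2.1 Neural Tangent Kernel and Trainability

At infinite width, training with squared loss is a linear iteration driven by the NTK matrix of the labeled examples (Jacot et al., 2018). With learning rate $1/\lambda_{\max}$, the slowest component of the error shrinks by a factor $1-1/\kappa$ per step, where $\kappa=\lambda_{\max}/\lambda_{\min}$. Following Xiao et al. (2020) and Huang et al. (2022), we measure trainability by $\kappa$.

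### 2.2 Graphs and Random Walks

Let $G$ be a connected, locally finite graph with balls $B(u,\varrho)$. Put $\mu_u=|\mathcal N(u)|+1$. Mean aggregation is the transition matrix $P(u,v)=1/\mu_u$ for $v\in\mathcal N(u)\cup\{u\}$.

We use three classical facts about infinite vertex-transitive graphs with a root $o$ (see Woess, 2000, §§5, 10, 14).

- **(F1)** (Gromov, Trofimov.) Either $|B(o,\varrho)|\asymp\varrho^d$ for an integer $d\ge1$, called the *growth degree*, or $|B(o,\varrho)|$ grows faster than every power.
- **(F2)** (Varopoulos, Hebisch–Saloff-Coste.) In the first case, $P^{2k}(o,o)\asymp k^{-d/2}$ and $P^k(o,v)\le Ck^{-d/2}e^{-c\,\mathrm{dist}(o,v)^2/k}$. In the second, $P^{2k}(o,o)$ decays faster than every power.
- **(F3)** (Kesten, Dodziuk.) The norm $\lambda=\|P\|_{\ell^2\to\ell^2}$ is below 1 if and only if $G$ is non-amenable.

Here $\asymp$ means equality up to positive constant factors. Constants $c,C$ may change between occurrences, but never depend on the depth or the number of labels.

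## 3 Volume Growth Provably Decides Trainability

### 3.1 GNTK Formulation

Products of kernels and inequalities between them are entrywise. Products involving transition matrices are matrix products. Aggregation acts on a kernel $K$ by
$$\mathcal AK=(1-\delta)PKP^\top+\delta K,\qquad 0\le\delta<1 .$$
The vanilla GCN has $\delta=0$, and $\delta>0$ is the residual aggregation of Huang et al. A non-linear transformation is described by
$$f(\cos\theta)=\cos\theta+\gamma(\sin\theta-\theta\cos\theta),\qquad f'(\cos\theta)=1-\gamma\theta,\qquad 0<\gamma\le1/\pi .$$
ReLU at the edge of chaos has $\gamma=1/\pi$ (Cho & Saul, 2009). The residual MLP recursion of Huang et al. has $\gamma=1/(2\pi)$ after division by 2 in each layer, which does not affect condition numbers.

Throughout, node features are orthonormal, for example one-hot. Let $\Sigma_t$ be the covariance and $\Theta_t$ the GNTK at depth $t$. Define norms $r_t$, angles $\theta_t$ and transformed covariances $F_t$ by
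$$r_t(u)^2=\Sigma_t(u,u),\qquad \Sigma_t=(r_t\otimes r_t)\cos\theta_t,\qquad F_t=(r_t\otimes r_t)f(\cos\theta_t).$$
The GNTK recursion (Du et al., 2019; Huang et al., 2022) is
$$\Sigma_1=\Theta_1=\mathcal AI,\qquad \Sigma_{t+1}=\mathcal A_tF_t,\qquad \Theta_{t+1}=\mathcal A_t\big[(1-\gamma\theta_t)\Theta_t+F_t\big].\tag{1}$$
Each $\mathcal A_t$ is either $\mathcal A$ or the identity, with at most $R$ identities in a row. This includes networks with $R$ transformations per aggregation. Let $l=l(t)$ count the aggregations in $\Theta_t$, so that $t/(R+1)\le l\le t$.

### 3.2 Trainability in the Large Depth

For $m\ge2$, let $\kappa_t(m)$ be the smallest condition number of $\Theta_t$ restricted to a set of $m$ nodes.

**Theorem 1 (Critical dimension of the GNTK).** *Let $G$ be infinite and vertex-transitive, and let $t\ge2$. Every set of $m$ nodes with mutual distances above $2l$ attains $\kappa_t(m)$. If $G$ has growth degree $d$, then*
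$$\kappa_t(m)\asymp\begin{cases}m,&d\le3,\\ m\log t,&d=4,\\ m\,t^{d/4-1},&d\ge5.\end{cases}$$
*If $G$ has superpolynomial growth, put $Q=\delta I+(1-\delta)P^2$ and $p_t=Q^{l(t)}(o,o)$. Then*
$$\kappa_t(m)\asymp\frac{m\,t}{p_t\sum_{k<t}k\,p_k^{-1/2}},$$
*which grows faster than every power of $t$. In all cases $\kappa_t(m)^{1/l}\to(\delta+(1-\delta)\lambda^2)^{-1/2}$. Thus the loss of trainability is exponential if and only if $G$ is non-amenable.*

The heuristic is a competition between two rates. Averaging alone shrinks angles between distant nodes like $t^{-d/4}$, while ReLU alone shrinks them like $1/t$. By (1), an angle of order $1/t$, sustained over order $t$ layers, separates two nodes in the GNTK by a constant factor. The two rates meet at $d=4$. The proof is in Appendices A and B.

For $d\le3$, the condition number has the same order as for a critical ReLU MLP (Xiao et al., 2020). For $d\ge4$, no placement of the labels keeps it bounded, although mixing is polynomial. The theorem also describes finite graphs with sparse labels.

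**Corollary 1 (Large finite graphs).** *Let $G$ be as in Theorem 1, and let $G_n$ be finite graphs. Suppose that for each fixed radius, a fraction $1-o(1)$ of the rooted balls of $G_n$ are isomorphic to the ball of $G$. Fix $t$ and $m$, and label $m$ uniformly random nodes of $G_n$. With probability tending to one, the GNTK on these nodes has condition number exactly $\kappa_t(m)$.*

Examples include grids and tori, with $G=\mathbb Z^d$, and random regular graphs, with $G$ a tree.

## 4 Towards Trainable Deep GCNs

### 4.1 Theoretical Analysis on Residual Connection

The threshold in Theorem 1 does not depend on $R$, $\delta$ or $\gamma$. At the threshold, these parameters do not even gain a constant factor.

**Theorem 2 (Universal constant in dimension four).** *Let $G=\mathbb Z^4$ and $l(t)=t/R+O(1)$. For all $R,\delta,\gamma$ and $m$, as $t\to\infty$,*
$$\kappa_t(m)\sim\frac{J_1}{3J_2}\,m\log t,$$
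*where*
$$J_1=\int_0^\infty\big(1-(1-e^{-y})^{3/2}\big)y\,dy,\qquad J_2=\int_0^1\!\!\int_0^\infty\Big(1-\sqrt{1-e^{-y(1-\tau)/\tau}}\Big)ye^{-y}\,dy\,d\tau .$$

Numerically, $J_1/(3J_2)\approx2.06$. The proof is in Appendix C.

### 4.2 Arbitrary Graphs and Critical DropEdge

Thinned graphs have no symmetry, so they require a different argument. In this subsection $\delta=0$. On a finite graph, let $\langle\cdot\rangle$ average each node argument independently under the stationary distribution $\pi_u\propto\mu_u$. Define
$$\chi_t(u,v)=1-\frac{\Theta_t(u,v)}{\sqrt{\Theta_t(u,u)\Theta_t(v,v)}},\qquad H_l=-\sum_{u,v}\pi_uP^l(u,v)\log P^l(u,v).$$
The *contrast* $\chi_t(u,v)\in[0,1]$ is the smallest eigenvalue of the normalized $2\times2$ GNTK of $u$ and $v$. It vanishes identically exactly when $\Theta_t$ has rank one. The quantity $H_l$ is the mean entropy of the $l$-step walk.

**Theorem 3 (Entropy criterion).** *Let $G$ be any connected graph with $n$ nodes and $\langle\mu\rangle\le\Delta$. There are $c,C>0$, depending only on $\gamma$ and $\Delta$, such that for $2\le T\le\sqrt n$,*
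$$\frac1{\log T}\sum_{t\le T}\frac{\langle\chi_t\rangle}{t}\ \ge\ c\left(2-\frac{H_{l(T)}}{\log T}\right)_+^{6}-\frac C{\log T}.\tag{2}$$

When the right side is bounded away from zero, so is the mean contrast on a positive fraction of depths, counted on a logarithmic scale. The constant 2 cannot be increased. On sufficiently large four-dimensional tori, $H_l=2\log l+O(1)$, while Theorem 1 with $m=2$ gives $\chi_t\le C/\log t$.

**Corollary 2 (No collapse in low dimension or in the critical component).**

*(a) Suppose also that $\langle|B(\cdot,\varrho)|\rangle\le A\varrho^d$ for all $\varrho\ge1$, where $0<d<4$. Then the left side of (2) is at least $c(4-d)^6$ for $T_0\le T\le\sqrt n$, where $T_0$ depends only on $A,d,\gamma,\Delta$.*

*(b) Let $\mathcal C$ be the largest component of the random graph on $N$ nodes with edge probability $1/(N-1)$. For every $\varepsilon>0$ there are $c,T_0>0$ with the following property. For large $N$, with probability at least $1-\varepsilon$, the left side of (2) for $G=\mathcal C$ is at least $c$ for all $T_0\le T\le|\mathcal C|^{1/2}$.*

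Part (b) concerns pairs of nodes in the same component. Thus the random graph model behind Critical DropEdge resists collapse for a reason other than being disconnected. Part (a) shows that subgraphs of $\mathbb Z^3$ have this property without dropping any edges.

Above dimension four, irregular geometry may still distinguish nodes, but the kernel no longer detects which features they carry. Run (1) on two disjoint copies of $G$, with all features orthonormal. Let $\tilde\Theta_t(u,v)$ be the GNTK between $u$ in the first copy and $v$ in the second.

**Proposition 1 (Loss of feature information).** *Let $G$ be infinite with bounded degrees, and suppose $\sup_u\sum_vP^l(u,v)^2=o(l^{-2})$. Then $\tilde\Theta_t(u,v)/\Theta_t(u,v)\to1$ uniformly in $u,v$.*

These three results are proved in Appendix D.

## 5 Related Work

**Neural Tangent Kernel.** For critical ReLU MLPs, the $1/t$ decay of angles and the bounded limiting condition number are known from Hayou et al. (2019) and Xiao et al. (2020). Lemma 1 below adapts their one-dimensional estimates. The closest work is Huang et al. (2022), whose theorem concerns a fixed finite graph and is compatible with ours. Sabanayagam et al. (2022) study depth on block models, and Krishnagopal & Ruiz (2023) study graphon limits of the GNTK. We know of no earlier result relating GNTK conditioning to volume growth.

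**Deep Graph Neural Networks.** Wu et al. (2022) give finite-depth over-smoothing estimates on block models. Collapse can be slowed or avoided by weakening aggregation as depth grows (DeZoort & Hanin, 2023), by chaotic initialization (Epping et al., 2024), or by modified message passing (Guan & He, 2025). Our positive results hold for the unmodified network.

**Diffusion with Absorption.** The equation $\partial_tu=\Delta u-u^p$ has critical exponent $p=1+2/d$, with a logarithmic correction at criticality (Gmira & Véron, 1984; Brezis et al., 1986). ReLU corresponds to $p=3/2$, and this analogy guided Theorem 1. Tamai et al. (2023) draw a related analogy between convolutional networks and absorbing phase transitions. Our recursion is nonlocal, because aggregation changes the variance that enters the non-linearity, and our proofs use no PDE results.

## 6 Conclusion and Discussion

On large homogeneous graphs, exponential loss of trainability is a consequence of expansion. Polynomial mixing prevents the loss altogether only below dimension four. The largest critical component, like every large connected subgraph of $\mathbb Z^3$, resists collapse.

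This work is theoretical and reports no experiments. It assumes infinite width, orthonormal features and ReLU-type activations. Theorem 3 controls pairs of nodes on average over depths, which is weaker than the conclusion of Theorem 1. Corollary 2 treats one fixed sample of edges. Whether the critical component has positive contrast at every depth up to its mixing time remains open.

## A APPENDIX: Comparing Two Copies of a Graph

Assume that $\delta=0$ or that $G$ is vertex-transitive. Run (1) on two disjoint copies of $G$, and mark quantities between the copies with a tilde. They obey the same recursion with the same norms $r_t$, starting from $\tilde\Sigma_1=\tilde\Theta_1=0$.

On the union, $\Sigma_t$, $F_t$ and $\Theta_t$ are positive semidefinite, because $f$ is a convex combination of the identity and the ReLU kernel map. Hence angles satisfy the triangle inequality. All entries are nonnegative, so angles lie in $[0,\pi/2]$. Also $\Sigma_t\le F_t\le r_t\otimes r_t$ and $0<r_t\le1$.

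Write $\mathcal A_{k,t}=\mathcal A_{t-1}\cdots\mathcal A_k$, and set
$$g_t=\Sigma_t-\tilde\Sigma_t,\qquad D_t=\Theta_t-\tilde\Theta_t .$$
Then $g_1=D_1=\mathcal AI$. Subtracting the recursions gives
$$g_{t+1}=\mathcal A_t[s_tg_t],\qquad s_t=1-\gamma\,\frac{\int_{\theta_t}^{\tilde\theta_t}x\sin x\,dx}{\int_{\theta_t}^{\tilde\theta_t}\sin x\,dx},\tag{3}$$
$$D_{t+1}=\mathcal A_t\big[(1-\gamma\theta_t)D_t+S_t\big],\qquad S_t=\gamma(\tilde\theta_t-\theta_t)\tilde\Theta_t+s_tg_t .\tag{4}$$
Here $s_t$ is a chord slope of $f$, and $s_t=1-\gamma\theta_t$ when the angles coincide.

By induction, $g_t\ge0$, $\theta_t\le\tilde\theta_t$ and $D_t\ge0$. Both $g_t$ and $D_t$ vanish at distances above $2l(t)$. Since sine is increasing on $[0,\pi/2]$,
$$\tfrac12\le1-\gamma\tilde\theta_t\le s_t\le1-\tfrac\gamma2(\theta_t+\tilde\theta_t).\tag{5}$$
In particular, $g_t\le\mathcal A^{l(t)}I$. The product formula for a difference of cosines gives
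$$g_t\asymp(r_t\otimes r_t)\,\tilde\theta_t\,(\tilde\theta_t-\theta_t).\tag{6}$$

**Lemma 1 (A priori bounds).** *With constants depending only on $\gamma$, we have $\tilde\theta_t\le C/t$. For $t\ge2$, we have $\cos\tilde\theta_t\ge\gamma$ and $\tilde\Theta_t\asymp\Theta_t\asymp t\,r_t\otimes r_t$.*

*Proof.* First, $r_{t+1}\otimes r_{t+1}\le\mathcal A_t(r_t\otimes r_t)$. On a transitive graph, this holds because $r_t$ is constant across nodes and nonincreasing in $t$. If $\delta=0$, it holds because $F_t\le r_t\otimes r_t$ gives $r_{t+1}\le Pr_t$ at each aggregation.

Consequently $\inf\cos\tilde\theta_{t+1}\ge f(\inf\cos\tilde\theta_t)\ge f(0)=\gamma$. Thus $1-\cos\tilde\theta_t\le x_t$, where $x_1=1$ and $x_{t+1}=1-f(1-x_t)$. The chord bound in (5), together with $\arccos(1-x)\ge\sqrt{2x}$, gives $x_{t+1}\le x_t(1-c\sqrt{x_t})$. Hence $x_{t+1}^{-1/2}\ge x_t^{-1/2}+c/2$, and so $\tilde\theta_t\le C/t$.

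Induction in (1) gives $\Theta_t\le t\Sigma_t$. The angle bound provides a constant $C_1$ with $(1-\gamma\tilde\theta_t)\tilde\Sigma_t\ge(1-C_1/t)\tilde F_t$. Put $\eta=1/(C_1+1)$. If $\tilde\Theta_t\ge\eta t\tilde\Sigma_t$, which holds at $t=1$, then
$$\tilde\Theta_{t+1}\ge(\eta t-\eta C_1+1)\tilde\Sigma_{t+1}=\eta(t+1)\tilde\Sigma_{t+1}.$$
For $t\ge2$ we conclude that $\eta\gamma t\,r_t\otimes r_t\le\tilde\Theta_t\le\Theta_t\le t\,r_t\otimes r_t$. ∎

## B APPENDIX: Proofs for Theorem 1 and Corollary 1

Let $G$ be infinite and vertex-transitive. All kernels are invariant under automorphisms. By induction, $r_t^2=q_t$, $\tilde\theta_t=\vartheta_t$ and $\tilde\Theta_t=b_t$ are constant across nodes. The constant $\tilde\Sigma_t$ is nondecreasing in $t$ and $\tilde\Sigma_2=\gamma q_1$, so $q_t$ decreases to a limit $q>0$. Therefore
$$b_t\asymp t\quad(t\ge2),\qquad \max_vg_t(o,v)=g_t(o,o)=q_t(1-\cos\vartheta_t)\asymp\vartheta_t^2 .\tag{7}$$

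Since $P$ is symmetric, $\mathcal A^jK=\mathbb E[P^NKP^N]$ with $N\sim\mathrm{Bin}(j,1-\delta)$. In particular $\mathcal A^jI=Q^j$. By binomial tail bounds, the return probability estimates in (F2) also hold for $Q^j(o,o)$.

Define the mass $M_t=\sum_vg_t(o,v)$, so that $M_1=1$ and $\nu_t=g_t/M_t$ is a symmetric transition matrix. Aggregation preserves mass, so (5) gives
$$1-\gamma\vartheta_t\le M_{t+1}/M_t\le1-\gamma\vartheta_t/2 .\tag{8}$$

### B.1 Convergence of the Covariance

**Lemma 2 (Diffusive spreading).** *Suppose $G$ has growth degree $d$. Then*
$$\sum_v\nu_t(o,v)\,\mathrm{dist}(o,v)\le C\sqrt t,\qquad g_t(o,o)\asymp M_tt^{-d/2},$$
*and $(\mathcal A_{k,t}g_k)(o,o)\le CM_kt^{-d/2}$ for all $k\le t$.*

*Proof.* Let $t\ge2$ and $k=\lceil t/2\rceil\le2t/3$. By (5) and Lemma 1, there is a constant $C_0$ with
$$C_0^{-1}\mathcal A_{k,t}g_k\le g_t\le\mathcal A_{k,t}g_k .$$
Hence $M_k\le C_0M_t$ and $\nu_t\le C_0\mathcal A_{k,t}\nu_k$.

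Choose $h\ge1$ with $C_0^{1/h}\le1.1$. Let $\Lambda_t$ be the $L^h$ norm of $\mathrm{dist}(o,\cdot)$ under $\nu_t(o,\cdot)$. The kernel $\mathcal A_{k,t}\nu_k$ describes at most $t$ steps of the walk, one $\nu_k$-jump, and at most $t$ further steps. Minkowski's inequality and (F2) give $\Lambda_t\le1.1(\Lambda_k+C\sqrt t)$. Since $1.1\sqrt{2/3}<1$, induction gives $\Lambda_t\le C\sqrt t$. This proves the first claim.

At least half of the mass therefore lies in a ball with $O(t^{d/2})$ nodes. By (7), $g_t(o,o)\ge cM_tt^{-d/2}$.

For any $j\le t$, the matrix $g_j$ is symmetric and nonnegative with row sums $M_j$, so its operator norm is at most $M_j$. Thus
$$(\mathcal A_{j,t}g_j)(o,o)\le M_j\,Q^{l(t)-l(j)}(o,o)\le CM_j(1+t-j)^{-d/2}.$$
Taking $j=k$ completes the second claim. The same inequality proves the third claim for $j\le t/2$. For $j>t/2$, use $(\mathcal A_{j,t}g_j)(o,o)\le g_j(o,o)$ and the second claim. ∎

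By (7) and Lemma 2, $\vartheta_t\asymp M_t^{1/2}t^{-d/4}$. Then (8) gives
$$M_{t+1}^{-1/2}-M_t^{-1/2}\asymp\vartheta_tM_t^{-1/2}\asymp t^{-d/4}.$$
Summing over depth, we obtain
$$\vartheta_t\asymp\frac{t^{-d/4}}{\sum_{k\le t}k^{-d/4}}\asymp\begin{cases}1/t,&d\le3,\\ 1/(t\log(t+1)),&d=4,\\ t^{-d/4},&d\ge5.\end{cases}\tag{9}$$

### B.2 Convergence of the GNTK

*Proof of Theorem 1.* On a set of $m$ nodes, $\Theta_t=b_t\mathbf 1\mathbf 1^\top+D_t$ with $D_t\ge0$. The test vectors $\mathbf 1$ and $e_u-e_v$ give $\lambda_{\max}\ge mb_t+D_t(o,o)$ and $\lambda_{\min}\le D_t(o,o)$. Both are equalities when all distances exceed $2l$. Since $D_t(o,o)\le t$,
$$\kappa_t(m)=1+\frac{mb_t}{D_t(o,o)}\asymp\frac{mt}{D_t(o,o)}.\tag{10}$$

By (6) and (7), $S_k\asymp(k/\vartheta_k)g_k$. This includes $k=1$, where $S_1=s_1g_1$ and $\vartheta_1=\pi/2$. Moreover $s_k\le1-\gamma\theta_k\le1$ by (5). Induction in (3) and (4) now yields, for $t\ge2$,
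$$c\,g_t\sum_{k<t}\frac k{\vartheta_k}\ \le\ D_t\ \le\ C\sum_{k<t}\frac k{\vartheta_k}\,\mathcal A_{k,t}g_k .\tag{11}$$

**Polynomial growth.** By (7) and (9), the lower bound at $(o,o)$ is at least $ct^2\vartheta_t$. By Lemma 2 and $M_k\asymp k^{d/2}\vartheta_k^2$, the upper bound there is at most
$$Ct^{-d/2}\sum_{k<t}k^{1+d/2}\vartheta_k\le Ct^2\vartheta_t .\tag{12}$$
Hence $\kappa_t(m)\asymp m/(t\vartheta_t)$, and (9) gives the three rates. Here $\lambda=1$ and $\kappa_t(m)^{1/l}\to1$.

**Superpolynomial growth.** Since $g_t\le Q^{l(t)}$, we have $\vartheta_t\le C\sqrt{p_t}$, which is summable. By (3) and (5), it follows that $g_t\asymp Q^{l(t)}$ and $\vartheta_t\asymp\sqrt{p_t}$. Both sides of (11) at $(o,o)$ therefore have order $p_t\sum_{k<t}kp_k^{-1/2}$. With (10), this is the stated formula.

Since $cp_t\le p_{t+1}\le p_t$, the formula implies
$$\frac{cm}{t\sqrt{p_t}}\le\kappa_t(m)\le\frac{Cm}{\sqrt{p_t}}.$$
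The remaining claims follow from (F2), (F3) and $p_t^{1/l}\to\|Q\|=\delta+(1-\delta)\lambda^2$. ∎

**Remark.** Under polynomial growth, summing (11) along a row gives $\sum_vD_t(o,v)\le Ct^{d/2}D_t(o,o)$. So the pair $\{o,v\}$ has condition number $O(\kappa_t(2))$ for all but $O(t^{d/2})$ nodes $v$. This covers almost all of the receptive field of $o$, which has order $t^d$ nodes.

*Proof of Corollary 1.* By (1), $\Theta_t(u,u)$ depends only on the rooted ball $B(u,l)$. If $\mathrm{dist}(u,v)>2l$, then $\Theta_t(u,v)$ depends only on the isomorphism types of the two rooted balls. With probability tending to one, all labeled nodes have balls isomorphic to those of $G$ and mutual distances above $2l$. On this event their GNTK matrix is the one that attains (10). ∎

## C APPENDIX: Proof of Theorem 2

On $\mathbb Z^4$, kernels are functions of $x=u-v$. The operator $\mathcal A_{k,t}$ is convolution with $Q_{k,t}=Q^{l(t)-l(k)}(0,\cdot)$. This is the law of a symmetric aperiodic walk with covariance $(\sigma^2(t-k)+O(1))I$, for some $\sigma>0$. Put $y_t(x)=|x|^2/(2\sigma^2t)$.

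**Profile.** Fix a small $\varepsilon>0$ and let $k=\lceil\varepsilon t\rceil$. By (9), $\sum_{j=k}^t\vartheta_j\to0$. Hence (3) and (5) give $\nu_t=(1+o(1))\,Q_{k,t}*\nu_k$ uniformly. The local central limit theorem gives
$$\sup_x\big|(2\pi\sigma^2t)^2Q_{k,t}(x)-e^{-y_t(x)}\big|\le C\varepsilon+o(1).$$
The function $e^{-y_t}$ is $C/\sqrt t$-Lipschitz, and $\nu_k$ has first moment at most $C\sqrt k$ by Lemma 2. Letting $t\to\infty$ and then $\varepsilon\to0$, we obtain
$$\sup_x\big|(2\pi\sigma^2t)^2\nu_t(x)-e^{-y_t(x)}\big|\to0 .$$
This has three consequences.

1. Under $\nu_t$, the variable $y_t$ converges in law to the density $ye^{-y}$.
2. By (7), $t\vartheta_t\sim A\sqrt{M_t}$ for a constant $A>0$.
3. Since $(1-\cos\theta_t)/(1-\cos\vartheta_t)=1-g_t/g_t(0)$, the ratio $z_t=\theta_t/\vartheta_t$ equals $\sqrt{1-e^{-y_t}}+o(1)$ uniformly.

**Mass.** By (3), uniformly in $x$,
$$\frac{1-s_t}{\gamma\vartheta_t}=\frac23\cdot\frac{1-z_t^3}{1-z_t^2}+o(1),$$
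where the fraction extends continuously to $z_t=1$. Averaging under $\nu_t$ gives $1-M_{t+1}/M_t\sim\frac23\gamma J_1\vartheta_t$. Thus $M_{t+1}^{-1/2}-M_t^{-1/2}\sim\gamma J_1A/(3t)$, and summation gives
$$\gamma\,t\,\vartheta_t\sim\frac3{J_1\log t}.$$
Also $b_{t+1}-b_t=q_tf(\cos\vartheta_t)-\gamma\vartheta_tb_t\to q$, so $b_t\sim qt$.

**GNTK.** Unroll (4) at $x=0$. As in (12), the initial term and the sources with $k<\varepsilon t$ contribute at most $C\varepsilon^3t/\log t$ for large $t$.

For $k\ge\varepsilon t$, the products of the factors $1-\gamma\theta_j$ are $1-o(1)$, and the terms $s_kg_k$ contribute $O(1)$ in total. The remaining source at depth $k$ contributes
$$(1+o(1))\,\gamma b_k\vartheta_k\sum_xQ_{k,t}(x)\big(1-z_k(x)\big).$$
Here $\gamma b_k\vartheta_k\sim3q/(J_1\log t)$ uniformly in $k$. When $k/t\to\tau$, the central limit theorem shows that the sum over $x$ tends to the inner integral in $J_2$.

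Summing over $k$ by bounded convergence and letting $\varepsilon\to0$ gives $D_t(0)\sim3qJ_2\,t/(J_1\log t)$. Substituting this and $b_t\sim qt$ into the equality in (10) proves the theorem. ∎

## D APPENDIX: Proofs for Arbitrary Graphs

Now $\delta=0$. Put $P_{k,t}=P^{l(t)-l(k)}$, so that $\mathcal A_{k,t}K=P_{k,t}KP_{k,t}^\top$. Lemma 1 gives
$$\max(\gamma,1-C/t^2)\,r_t\otimes r_t\le F_t\le r_t\otimes r_t .$$
The factors on the left have a positive infinite product. Therefore
$$r_t\le P_{k,t}r_k\le Cr_t\qquad(k\le t).\tag{13}$$
From (6) we also have
$$\tilde\theta_t-\theta_t\le C\sqrt{g_t/(r_t\otimes r_t)} .\tag{14}$$

In D.1–D.3 the graph is finite, and stationarity gives $\langle\mathcal AK\rangle=\langle K\rangle$. Since $r_1^{-2}=\mu$, Jensen's inequality and (13) give
$$\langle r_t^{-2}\rangle\le C\langle P_{1,t}\mu\rangle\le C\Delta .\tag{15}$$
Write $a_t=\langle\theta_t\rangle$ for the mean angle.

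### D.1 Low Entropy Forces Large Angles

**Lemma 3.** *For $2\le T\le\sqrt n$, we have $2\log T-H_{l(T)}\le C+C\sum_{t<T}a_t$.*

*Proof.* Let $l=l(T)$. Let $X_0,\dots,X_l$ be a stationary walk, and let $Y$ be a conditionally independent copy of it given $(X_0,X_l)$. Then $Y$ is also a stationary walk.

Unrolling (3) writes $g_T(u,u)$ as a sum over pairs of paths from $u$ with a common endpoint. In terms of $X$ and $Y$, this reads
$$\sum_u\pi_ug_T(u,u)=\mathbb E\Big[P^l(X_0,X_l)\prod_{t<T}s_t\big(X_{l-l(t)},Y_{l-l(t)}\big)\Big].$$
The left side is at most $C/T^2$ by Lemma 1. By (5), $\log s_t\ge-2\gamma\tilde\theta_t$. Jensen's inequality for the logarithm therefore gives
$$2\log T-H_l\le C+2\gamma\sum_{t<T}\mathbb E\,\tilde\theta_t\big(X_{l-l(t)},Y_{l-l(t)}\big).$$
Average the triangle inequality $\tilde\theta_t(x,y)\le\tilde\theta_t(x,z)+\theta_t(z,y)$ over an independent stationary node $z$. This bounds the $t$-th expectation by $\langle\tilde\theta_t\rangle+a_t$.

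Finally, $\langle g_t\rangle\le\langle I\rangle=\sum_u\pi_u^2\le\Delta/n$. By (14), (15) and Cauchy–Schwarz, $\langle\tilde\theta_t\rangle\le a_t+C/\sqrt n$. These errors sum to $O(1)$ because $T\le\sqrt n$. ∎

### D.2 Large Angles Force Contrast

**Lemma 4.** *For every integer $L\ge4$, with $A_L=\sum_{L\le k<2L}a_k$,*
$$\frac1L\sum_{L<t\le3L}\langle\chi_t\rangle\ge cA_L^6-\frac CL .$$

*Proof.* Put $\omega_k=(r_k\otimes r_k)\theta_k$ and $\Omega=\sum_{L\le k<2L}\langle\omega_k\rangle$. Lemma 1 gives $\Omega\le C$. Cauchy–Schwarz and (15) give $a_k^2\le C\langle\omega_k\rangle/k$, and hence $A_L^2\le C\Omega$.

**A short window.** Fix an integer $1\le w\le L/2$ and a depth $t\in(L,3L]$. In this step and the next, $k$ ranges over $t-w\le k<t$. Put $U=\gamma\sum_k\mathcal A_{k,t}[\theta_k\Theta_k]$. By (1),
$$\Theta_t+U=\mathcal A_{t-w,t}\Theta_{t-w}+\sum_k\mathcal A_{k,t}F_k ,$$
which is positive semidefinite. Testing it on $e_u/\xi_u-e_v/\xi_v$, where $\xi_u^2=\Theta_t(u,u)$, gives
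$$\chi_t(u,v)\ge\frac{U(u,v)}{\xi_u\xi_v}-\frac{U(u,u)}{2\xi_u^2}-\frac{U(v,v)}{2\xi_v^2}.$$
By Lemma 1, $U\asymp L\sum_k\mathcal A_{k,t}\omega_k$ and $\xi_u^2\asymp Lr_t(u)^2$. Multiplying by $r_t(u)r_t(v)\le1$ and averaging, we get
$$\langle\chi_t\rangle\ge c\sum_k\langle\omega_k\rangle-C\sum_k\sum_u\pi_u\frac{(\mathcal A_{k,t}\omega_k)(u,u)}{r_t(u)} .\tag{16}$$

**Diagonal terms.** Cauchy–Schwarz, (13) and $\theta^2\le C(1-\cos\theta)$ give
$$\left(\frac{(\mathcal A_{k,t}\omega_k)(u,u)}{r_t(u)}\right)^2\le C\big[(P_{k,t}r_k)(u)^2-(\mathcal A_{k,t}\Sigma_k)(u,u)\big].$$
Since $F_j-\Sigma_j\le C/j^3$, we have $(\mathcal A_{k,t}\Sigma_k)(u,u)\ge r_t(u)^2-Cw/L^3$. The right side above is therefore at most $C[(P_{k,t}r_k)(u)-r_t(u)+w/L^3]$.

The mean norm $\bar r_t=\langle r_t\rangle$ is nonincreasing by (13). Jensen's inequality now turns (16) into
$$\langle\chi_t\rangle\ge c\sum_{k=t-w}^{t-1}\langle\omega_k\rangle-Cw\big(\bar r_{t-w}-\bar r_t+w/L^3\big)^{1/2}.\tag{17}$$

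**Summation.** For $i\le j$,
$$\bar r_j^2\ge\langle\Sigma_j\rangle\ge\langle\Sigma_i\rangle\ge(1-C/i^2)\,\bar r_i^2 ,$$
so $\bar r_i-\bar r_j\le C/i^2$. Telescoping gives $\sum_{L<t\le3L}(\bar r_{t-w}-\bar r_t)\le Cw/L^2$.

Sum (17) over $t\in(L,3L]$. Each $k\in[L,2L)$ appears $w$ times, and Cauchy–Schwarz bounds the error terms. We obtain
$$\sum_{L<t\le3L}\langle\chi_t\rangle\ge w\big(c\,\Omega-C\sqrt{w/L}\big).$$
Choose $w=\lfloor\varepsilon\Omega^2L\rfloor$ with a small constant $\varepsilon$. If $w\ge1$, the right side is at least $c\,\Omega^3L\ge cA_L^6L$. If $w=0$, then $A_L^6\le C\Omega^3\le C/L$, and the lemma is trivial. ∎

### D.3 Proofs of Theorem 3 and Corollary 2

*Proof of Theorem 3.* We may assume $T\ge12$. Let $L$ range over the powers of two in $[4,T/3]$. The blocks $[L,2L)$ cover $[4,T/3]$, and $a_t\le C/t$. Lemma 3 therefore gives
$$\sum_LA_L\ge c\,(2\log T-H_{l(T)})-C .$$
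There are at most $\log_2T$ blocks, so Hölder's inequality gives
$$\sum_LA_L^6\ge c\log T\,\big(2-H_{l(T)}/\log T\big)_+^6-C .$$
Each $t$ lies in at most two intervals $(L,3L]$, and there $1/L\le3/t$. Summing Lemma 4 over $L$ proves (2). ∎

*Proof of Corollary 2(a).* We use a standard entropy estimate. The Carne–Varopoulos bound (Carne, 1985) states that
$$P^l(u,v)\le2\sqrt{\mu_v/\mu_u}\;e^{-\mathrm{dist}(u,v)^2/(2l)}.$$
Taking logarithms and averaging along a stationary walk gives $\mathbb E\,\mathrm{dist}(X_0,X_l)^2\le2l(H_l+\log2)$.

Put $\varrho=1+\mathbb E\,\mathrm{dist}(X_0,X_l)$ and $W(u,v)=\varrho^{-d}(1+\mathrm{dist}(u,v)/\varrho)^{-d-1}$. Summing over dyadic shells gives $\sum_{u,v}\pi_uW(u,v)\le CA$. By Jensen's inequality,
$$H_l\le\log(CA)-\mathbb E\log W(X_0,X_l)\le\log(CA)+d\log\varrho+(d+1)\log2 .$$
Thus $H_l\le\frac d2\log\big(l(H_l+1)\big)+O_A(1)$. Since $l(T)\le T$, we get $H_{l(T)}\le(d/2+o(1))\log T$, uniformly over the graphs considered. Theorem 3 completes the proof. ∎

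*Proof of Corollary 2(b).* We use two known facts. The expected size of the component of a given node is $O(N^{1/3})$ (Janson & Warnke, 2018). For large $N$, we have $|\mathcal C|\ge c_\varepsilon N^{2/3}$ with probability at least $1-\varepsilon/2$ (Aldous, 1997).

For an integer $\varrho\ge1$, let $Z_\varrho$ count the quadruples $(u,u',v,w)$ such that $\mathrm{dist}(u,u')\le1$, $\mathrm{dist}(u,v)\le\varrho$, and $w$ is connected to $u$. The nodes $u,u',v$ lie on a path with at most $\varrho+2$ nodes: take a geodesic from $u$ to $v$ and prepend $u'$ if necessary.

There are at most $3(\varrho+1)$ shapes of such marked paths, and each has at most $N$ copies in expectation. Given that a particular copy is present, its component is the union of the components of its nodes after its edges are deleted. That union has expected size at most $C(\varrho+2)N^{1/3}$. Hence $\mathbb EZ_\varrho\le C\varrho^2N^{4/3}$.

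On the other hand, $Z_\varrho\ge|\mathcal C|^2\langle|B(\cdot,\varrho)|\rangle$, with the average taken in $\mathcal C$. Apply Markov's inequality and a union bound over dyadic $\varrho$. With probability at least $1-\varepsilon$, we obtain $\langle|B(\cdot,\varrho)|\rangle\le A_\varepsilon\varrho^3$ for all $\varrho\ge1$. The case $\varrho=1$ gives $\langle\mu\rangle\le A_\varepsilon$. Part (a) now applies with $d=3$. ∎

### D.4 Proof of Proposition 1

By Cauchy–Schwarz and the hypothesis, $g_t\le\mathcal A^{l(t)}I=o(t^{-2})$ uniformly. By (14) and Lemma 1, $S_t\le Ct\sqrt{g_t}=o(1)$ uniformly. Equation (4) then gives $\sup D_t\le1+\sum_{k<t}\sup S_k=o(t)$.

Bounded degrees and (13) give $\inf_{t,u}r_t(u)>0$, so $\Theta_t\ge ct$ for $t\ge2$ by Lemma 1. Hence $D_t/\Theta_t\to0$ uniformly. ∎
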